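\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\uC}{\underline{\mathcal{C}}}
\newcommand{\up}{\underline{p}}
\newcommand{\ub}{\underline{b}}
\newcommand{\tx}{\tilde{x}}

\title{A Short Proof of Constraint Satisfaction for Landing Control\\
on Small Celestial Bodies with Gravitational Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spacecraft that descends to an asteroid has to respect state and actuator
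limits in a poorly known gravity field. Arenas-Uribe, Seigler, and Hoagg
designed a closed-form control for this task from a gravity estimator and a
composite control barrier function $h$. This article gives a short,
self-contained proof of their safety theorem from the variation-of-constants
formula. The formula writes the estimator signals as averages with common
weights, and it passes nonnegativity from each barrier function to the next.
No comparison lemma or set-invariance theorem is needed. We assume that the
gravity error and its derivative are bounded, that $h'$ is locally Lipschitz,
and that the control is defined at the initial state. If the estimator bound
and all barrier inequalities, including $h\ge0$, hold initially, then the
constraints hold on the maximal interval of existence of the unique solution.
The initial condition $h\ge0$ is used in the original proof but is missing from
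the original statement, and we show by example that it cannot be omitted. The
original assumption on the control gradient of $h$ is removed.

\medskip
\noindent\textbf{Keywords:} spacecraft control, control barrier functions,
forward invariance, disturbance observers, variation of constants
\end{abstract}

\section{Introduction}

The gravity of a small celestial body is known only approximately before a
landing. A safety guarantee for the descent must therefore account for model
error as well as for limited thrust and torque. Control barrier functions
(CBFs) express such guarantees as forward invariance of a set.

\citet{source} combine a CBF with a gravity estimator that carries a dynamic
bound on its own error. They join the constraints on position, attitude,
speed, angular speed, and actuation in one soft-minimum function $h$, which
yields a control in closed form. Their Theorem~1 asserts that the closed loop
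has a unique maximal solution, that this solution satisfies all constraints,
and that the velocities, attitude, and estimator states of a global solution
are bounded.

Their proof passes through five preparatory propositions. It bounds the
estimation error by a Lyapunov-type inequality, compares $h$ with the solution
of an auxiliary nonlinear differential equation, and invokes the high-order
barrier result of \citet[Prop.~1]{tan}, which rests on Brezis's tangent-cone
theorem. The closest results without uncertainty, \citet[Thm.~2]{rabiee} and
\citet[Thm.~2]{safari}, use Nagumo's theorem together with a high-order barrier
result. A version for position control alone is stated in
\citet[Thm.~1]{conference}.

This article replaces that machinery with the solution formula for a
first-order linear equation. Section~\ref{sec:estimator} shows that the gravity
estimate, its error, and the error bound are averages with the same weights.
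The error bound is then Jensen's inequality, and boundedness of the estimator
is immediate. The same representation gives uniqueness when the error bound
starts at zero. There the square root in the control is not Lipschitz, so the
standard existence theorem used in the original proof does not apply directly.
Section~\ref{sec:control} reads each barrier relation as a linear equation
along the trajectory and proves the theorem. The only other tool is the
contraction principle.

The tools are classical. The use of an integrating factor to preserve a sign
is Gr\"onwall's argument. It underlies the exponential CBFs of \citet{nguyen}
and, with a variable coefficient, the Darboux inequalities of \citet{platzer}.
\citet[Thm.~1 and Cor.~1]{konda} obtain invariance for locally Lipschitz rates
through scalar comparison systems. The control, the worst-case margins, and the
algebra of the multiplier $\lambda$ are due to \citet{source}, who build on
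\citet{rabiee}. The contribution here is the reduction of the proof to one
formula.

Our hypotheses differ from the printed ones in two respects, which are
justified in Section~\ref{sec:hypotheses}. First, we state the condition
$h(\tx_0)\ge0$ on the initial state. The original proof uses it to start its
comparison argument, and it is a hypothesis in \citet{conference}. Without it,
the printed theorem is false. Second, we do not assume that the control
gradient of $h$ is nonzero on the entire boundary of $\{h\ge0\}$. That
assumption turns out to hold only if this set is empty.

\section{Notation}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, a
prime for the Jacobian, $\operatorname{bd}$ for the boundary, and
$[\omega]_\times$ for the matrix of the map $y\mapsto\omega\times y$. Tuples
stand for column vectors, and $e_3\triangleq(0,0,1)$. Arguments are omitted
when a function is evaluated along a trajectory. Local Lipschitz constants of
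time-dependent functions are locally uniform in time.

Let $y$ be locally Lipschitz on $[0,t_{\rm m})$, and let $\kappa$ be scalar,
measurable, and locally bounded. If $\dot y+\kappa y=\eta$ almost everywhere,
then integrating the derivative of $y(t)\exp\int_0^t\kappa$ gives the
variation-of-constants formula
\begin{equation}\label{eq:voc}
y(t)=e^{-\int_0^t\kappa}\,y(0)+\int_0^t e^{-\int_s^t\kappa}\,\eta(s)\,{\rm d}s .
\end{equation}

\section{Problem Formulation}

The model, estimator, and control in this article are those of \citet{source}.

\subsection{Equations of Motion}

The state $x=(r,v,\operatorname{vec}R,\omega)\in\RR^{18}$ consists of position,
velocity, attitude, and angular velocity relative to the asteroid. The control
$\mu=(F,T)\in\RR^6$ consists of force and torque. They satisfy
\begin{equation}\label{eq:plant}
\dot r=v,\qquad
\dot v=a(x)+\tfrac1m RF+w,\qquad
\dot R=R[\omega]_\times,\qquad
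\dot\omega=f_\omega(x)+J_{\rm B}^{-1}T,
\end{equation}
where, with $\Omega\triangleq R^\top\omega_{\rm A}+\omega$,
\[
a(x)\triangleq-2[\omega_{\rm A}]_\times v-[\omega_{\rm A}]_\times^2r+G_{\rm m}(r),
\qquad
f_\omega(x)\triangleq-[\Omega]_\times\omega
-J_{\rm B}^{-1}[\Omega]_\times J_{\rm B}\Omega .
\]
The mass $m$, inertia $J_{\rm B}$, and asteroid spin $\omega_{\rm A}$ are
constant. The gravity model $G_{\rm m}\colon\RR^3\to\RR^3$ is $C^2$, and
$w\triangleq\Delta(r)$ is its unknown error. We abbreviate \eqref{eq:plant} as
$\dot x=f(x)+g(x)\mu+Dw$.

\begin{assumption}\label{ass:gravity}
The error $\Delta\colon\RR^3\to\RR^3$ is bounded and has a bounded derivative.
\end{assumption}

Fix $c_\delta>0$ such that $c_\delta\ge\sup\|\Delta'\|^2$.

\subsection{State and Actuator Constraints}

The glideslope, boresight, speed, and angular-speed constraints are described by
\begin{align*}
\psi_1(x)&\triangleq\hat e_{\rm s}^\top(r-r_{\rm c})-\|r-r_{\rm c}\|\cos\theta_{\rm gs},\\
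\psi_2(x)&\triangleq(Re_3)^\top(r-r_{\rm c})-\|r-r_{\rm c}\|\cos\theta_{\rm b},\\
\psi_3(x)&\triangleq v_{\rm a}^2+(v_{\rm m}^2-v_{\rm a}^2)\,
  \varphi(\|r-r_{\rm f}\|^2)-\|v\|^2,\\
\psi_4(x)&\triangleq\omega_{\rm a}^2+(\omega_{\rm m}^2-\omega_{\rm a}^2)\,
  \varphi(\|r-r_{\rm f}\|^2)-\|\omega\|^2 .
\end{align*}
Here $\theta_{\rm gs},\theta_{\rm b}\in(0,\pi/2]$, $0<v_{\rm a}<v_{\rm m}$, and
$0<\omega_{\rm a}<\omega_{\rm m}$. The landing site has position $r_{\rm f}$,
radius $r_{\rm a}$, and unit normal $\hat e_{\rm s}$, and
$r_{\rm c}\triangleq(1-r_{\rm a}\cot\theta_{\rm gs}/\|r_{\rm f}\|)\,r_{\rm f}$
is the apex of the approach cone. The function
$\varphi\colon[0,\infty)\to[0,1]$ is $C^2$ and nondecreasing, vanishes at $0$,
and tends to $1$. Let $\Psi$ be the set on which $\psi_1,\dots,\psi_4$ are all
nonnegative.

The actuator input $u$ lies in a convex polytope $\cU$ and produces $\mu=Mu$.
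Thus, the admissible forces and torques form the bounded polytope
\[
\Phi\triangleq M\cU=\{\mu\in\RR^6:\phi_1(\mu)\ge0,\dots,\phi_\ell(\mu)\ge0\},
\]
where each $\phi_j$ is affine. The safety objective is to keep $x(t)\in\Psi$
and $\mu(t)\in\Phi$.

\section{Gravity Estimator}\label{sec:estimator}

Let $\tau>0$. The estimate of $w$ is $\hat w\triangleq\tau v+\nu$, and its
error is $\tilde w\triangleq w-\hat w$. The estimator state $\nu\in\RR^3$ and
the error bound $\delta\in\RR$ satisfy
\begin{equation}\label{eq:estimator}
\dot\nu=-\tau\big(a(x)+\tfrac1mRF+\hat w\big),\qquad
\dot\delta=-\tau\delta+\frac{c_\delta}{\tau}\|v\|^2,
\end{equation}
with $\nu(0)=\nu_0$ and $\delta(0)=\delta_0$. Define
$\xi\triangleq\delta-\|\tilde w\|^2$.

For a constant $y_0$ and a signal $y$, define
\[
E_t[y_0,y]\triangleq e^{-\tau t}y_0+\int_0^t\tau e^{-\tau(t-s)}y(s)\,{\rm d}s .
\]
The weights are positive and have total mass one, so $E_t$ is an average. The
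next result writes all three estimator signals in this form.

\begin{proposition}\label{prop:average}
Let Assumption~\ref{ass:gravity} hold. Along every solution of \eqref{eq:plant}
and \eqref{eq:estimator} with continuous $\mu$,
\begin{equation}\label{eq:averages}
\hat w(t)=E_t\big[\hat w(0),w\big],\qquad
\tilde w(t)=E_t\Big[\tilde w(0),\frac{\Delta'(r)v}{\tau}\Big],\qquad
\delta(t)=E_t\Big[\delta_0,\frac{c_\delta\|v\|^2}{\tau^2}\Big].
\end{equation}
Moreover, if $\xi\ge0$ at $t=0$, then $\xi\ge0$ along the entire solution.
\end{proposition}

\begin{proof}
By \eqref{eq:plant} and \eqref{eq:estimator},
$\dot{\hat w}+\tau\hat w=\tau w$, and hence
$\dot{\tilde w}+\tau\tilde w=\dot w=\Delta'(r)v$. Applying \eqref{eq:voc} with
$\kappa=\tau$ to $\hat w$, $\tilde w$, and $\delta$ gives \eqref{eq:averages}.
If $\|\tilde w(0)\|^2\le\delta_0$, then Jensen's inequality yields
$\|\tilde w(t)\|^2\le
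E_t\big[\|\tilde w(0)\|^2,\|\Delta'(r)v\|^2/\tau^2\big]\le\delta(t)$.
\end{proof}

\section{Optimal Control and Constraint Satisfaction}\label{sec:control}

This section recalls the barrier functions and the control, and then proves the
main result.

\subsection{Control Dynamics and Barrier Functions}

The force and torque are generated by $\dot\mu=\zeta$, where $\zeta$ is the
surrogate control. With $\tx\triangleq(x,\mu,\nu,\delta)\in\RR^{28}$, this
equation, \eqref{eq:plant}, and \eqref{eq:estimator} take the form
\begin{equation}\label{eq:cascade}
\dot{\tx}=\tilde f(\tx)+\tilde B\zeta+\tilde Dw,\qquad \tx(0)=\tx_0,
\end{equation}
where $\tilde f$ is $C^2$, and the constant matrices $\tilde B$ and $\tilde D$
insert $\zeta$ and $w$ into the equations for $\mu$ and $v$. Let $\cD$ be the
set of $\tx$ such that $\delta\ge0$ and $r\ne r_{\rm c}$. The condition
$r\neq r_{\rm c}$ makes $\psi_1$ and $\psi_2$ smooth, and it is omitted if
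$\theta_{\rm gs}=\theta_{\rm b}=\pi/2$.

Let $\beta_1,\beta_2\in C^3(\RR)$ and $\chi_1,\dots,\chi_4\in C^2(\RR)$ be
increasing and zero at zero. Define
\[
q_1\triangleq\psi_1'f+\beta_1(\psi_1),\qquad
q_2\triangleq\psi_2'f+\beta_2(\psi_2),\qquad
q_3\triangleq\psi_3,\qquad q_4\triangleq\psi_4 .
\]
Let $\varepsilon>0$, and for $i\in\{1,\dots,4\}$, define
\begin{align}
p_i&\triangleq q_i'\,(f+g\mu+Dw)+\chi_i(q_i),\label{eq:p}\\
\up_i&\triangleq q_i'\,(f+g\mu+D\hat w)+\chi_i(q_i)
 -\sqrt{\varepsilon+\delta\|q_i'D\|^2}.\label{eq:pbar}
\end{align}
In the notation of \citet{source}, $(q_1,q_2)$ is $(\psi_{1,1},\psi_{2,1})$,
$(p_1,\dots,p_4)$ is $(\psi_{1,2},\psi_{2,2},\psi_{3,1},\psi_{4,1})$, and
$(\chi_1,\dots,\chi_4)$ is $(\gamma_1,\gamma_2,\beta_3,\beta_4)$. The set to be
kept invariant is
\[
\uC\triangleq\{\tx\in\cD:\ \xi,\ \psi_1,\psi_2,\ q_1,\dots,q_4,\
p_1,\dots,p_4,\ \phi_1,\dots,\phi_\ell\ \text{are all nonnegative}\}.
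\]

Since $\psi_1$ and $\psi_2$ depend only on $r$ and $R$, every solution of
\eqref{eq:cascade} in $\cD$ satisfies
\begin{equation}\label{eq:chain}
\dot q_i+\chi_i(q_i)=p_i\quad(i=1,\dots,4),\qquad
\dot\psi_i+\beta_i(\psi_i)=q_i\quad(i=1,2).
\end{equation}
The next result shows that relations of this kind preserve nonnegativity.

\begin{proposition}\label{prop:sign}
Let $\chi\colon\RR\to\RR$ be locally Lipschitz with $\chi(0)=0$. On
$[0,t_{\rm m})$, let $y$ be a scalar $C^1$ function and let $\kappa_0$ be
continuous. If $y(0)\ge0$ and $\dot y+\chi(y)+\kappa_0y\ge0$, then $y\ge0$.
\end{proposition}

\begin{proof}
Let $\kappa\triangleq\kappa_0+\chi(y)/y$, where the quotient is taken to be $0$
if $y=0$. Then $\kappa$ is measurable and locally bounded, and
$\eta\triangleq\dot y+\kappa y\ge0$. Hence, both terms in \eqref{eq:voc} are
nonnegative.
\end{proof}

\subsection{Soft-Minimum CBF and Closed-Form Control}

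Let $\rho,k_1,\dots,k_{\ell+4}>0$, and define
\begin{equation}\label{eq:h}
h\triangleq-\frac1\rho\log\Big(\sum_{i=1}^4e^{-\rho k_i\up_i}
+\sum_{j=1}^\ell e^{-\rho k_{j+4}\phi_j}\Big),\qquad
\cH\triangleq\{\tx\in\cD:h(\tx)\ge0\}.
\end{equation}
The function $h$ is $C^1$ on a neighborhood of $\cD$. Its control gradient is
$h_\mu\triangleq\partial h/\partial\mu=h'\tilde B$.

Let $x_{\rm r}$ be a reference landing trajectory, which solves
\eqref{eq:plant} with $w=0$ and a $C^1$ control $(F_{\rm r},T_{\rm r})$. The
desired surrogate control is
$\zeta_{\rm d}\triangleq\dot\mu_{\rm d}+\sigma(\mu_{\rm d}-\mu)$, where
$\sigma>0$, $\mu_{\rm d}\triangleq(F_{\rm d},T_{\rm d})$, and
\[
F_{\rm d}\triangleq mR^\top\big(a(x_{\rm r})-a(x)-\hat w
+\tfrac1mR_{\rm r}F_{\rm r}-K_v(v-v_{\rm r})-K_r(r-r_{\rm r})\big)
\]
with positive-definite gains $K_r$ and $K_v$. Only two properties of the
tracking torque $T_{\rm d}$ matter here. It is a smooth function of
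$(R,\omega,R_{\rm r},\omega_{\rm r},\dot\omega_{\rm r})$ on its domain
$1+\operatorname{tr}R_{\rm r}^\top R>0$, and it vanishes if $R=R_{\rm r}$ and
$\omega=\omega_{\rm r}=\dot\omega_{\rm r}=\omega_{\rm A}=0$. The derivative
$\dot\mu_{\rm d}$ is taken along \eqref{eq:plant} and \eqref{eq:estimator}, and
nothing below changes if $w$ is replaced in it by $\hat w$ or by $0$. Since
$G_{\rm m}$ and $x_{\rm r}$ are $C^2$, the function $\zeta_{\rm d}$ is
continuous and locally Lipschitz in $\tx$ on its domain.

Let $\gamma>0$, and let $\alpha\colon\RR\to\RR$ be a locally Lipschitz,
nondecreasing function that is zero at zero. The optimal surrogate control is
\begin{equation}\label{eq:control}
\zeta_*\triangleq\zeta_{\rm d}+\lambda h_\mu^\top,\qquad
\lambda\triangleq\frac{\max\{0,-\ub_{\rm d}\}}{\|h_\mu\|^2+\gamma^{-1}h^2},
\end{equation}
where
\[
\ub_{\rm d}\triangleq h'\big(\tilde f+\tilde B\zeta_{\rm d}+\tilde D\hat w\big)
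-\sqrt\delta\,\|h'\tilde D\|+\alpha(h).
\]
These formulas define $\zeta_*$ on
\[
\cO\triangleq\big\{(t,\tx)\in[0,\infty)\times\cD:\
1+\operatorname{tr}R_{\rm r}(t)^\top R>0,\ \
\|h_\mu\|^2+\gamma^{-1}h^2>0\big\},
\]
which is open relative to $\{t\ge0,\ \delta\ge0\}$. A closed-loop solution is a
$C^1$ solution of \eqref{eq:cascade} with $\zeta=\zeta_*$, so its graph lies in
$\cO$. The domains $\cD$ and $\cO$ are left implicit in \citet{source}.

\subsection{Constraint Satisfaction}

We can now state and prove the safety theorem. The condition
$(0,\tx_0)\in\cO$ says only that the control is defined at the initial state.

\begin{theorem}\label{thm:safety}
Consider \eqref{eq:cascade} with $\zeta=\zeta_*$. Let
Assumption~\ref{ass:gravity} hold, let $h'$ be locally Lipschitz on $\cD$, and
let $(0,\tx_0)\in\cO$. Then:
\begin{enumerate}
\item[(a)] The closed loop has a unique maximal solution, defined on
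$[0,t_{\rm m})$ for some $t_{\rm m}\in(0,\infty]$.
\end{enumerate}
If, in addition, $\tx_0\in\uC$ and $h(\tx_0)\ge0$, then:
\begin{enumerate}
\item[(b)] $\tx(t)\in\uC\cap\cH$ for all $t\in[0,t_{\rm m})$.
\item[(c)] $x(t)\in\Psi$ and $\mu(t)\in\Phi$ for all $t\in[0,t_{\rm m})$.
\item[(d)] $v$, $R$, $\omega$, $\nu$, and $\delta$ are bounded on
$[0,t_{\rm m})$, whether or not $t_{\rm m}$ is finite.
\end{enumerate}
\end{theorem}

\begin{proof}
To prove (a), write $\tx=(z,\delta)$, so that
$\dot z=\Gamma(t,z,\sqrt\delta)$. The function $\Gamma$ is continuous and
locally Lipschitz in its last two arguments, because it is built from such
functions by sums, products, norms, a maximum, and division by a positive
function. By \eqref{eq:voc}, the equation for $\delta$ is equivalent to
$\delta=S_z^2$, where
$S_z(t)\triangleq E_t[\delta_0,c_\delta\|v\|^2/\tau^2]^{1/2}$. This is a
weighted $L^2$ norm of the pair $(\sqrt{\delta_0},\sqrt{c_\delta}\,v/\tau)$, so
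the triangle inequality gives
\[
|S_{z_1}(t)-S_{z_2}(t)|\le\frac{\sqrt{c_\delta}}{\tau}\max_{[0,t]}\|z_1-z_2\| .
\]
Let $K$ be both a bound and a Lipschitz constant for $\Gamma$ on a relative
neighborhood of $(0,z_0,\sqrt{\delta_0})$. For small $d,t_1>0$, every
continuous $z$ on $[0,t_1]$ with $\|z-z_0\|\le d$ keeps $(t,z,S_z)$ in that
neighborhood. If also $Kt_1\le d$ and $Kt_1(1+\sqrt{c_\delta}/\tau)<1$, then
the Picard map $z\mapsto z_0+\int_0^t\Gamma(s,z(s),S_z(s))\,{\rm d}s$ is a
contraction of this set of functions into itself. Thus, a local solution exists
and is unique. The same argument applies at every point of $\cO$, so the union
of all solutions from $\tx_0$ is the unique maximal solution.

To prove (b), note that $\xi\ge0$ by Proposition~\ref{prop:average}. Hence,
$y\tilde w\ge-\sqrt\delta\,\|y\|$ for every row vector $y$. Taking $y=q_i'D$ in
\eqref{eq:p} and \eqref{eq:pbar} gives $p_i\ge\up_i$. Taking $y=h'\tilde D$ and
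using \eqref{eq:cascade} and \eqref{eq:control} gives
\[
\dot h+\alpha(h)+(\gamma^{-1}\lambda h)\,h
\ \ge\ \ub_{\rm d}+\lambda\big(\|h_\mu\|^2+\gamma^{-1}h^2\big)
\ =\ \max\{\ub_{\rm d},0\}\ \ge\ 0 .
\]
Proposition~\ref{prop:sign} with $\kappa_0=\gamma^{-1}\lambda h$ now yields
$h\ge0$. Each exponential in \eqref{eq:h} is therefore at most $1$, so
$\phi_j\ge0$ and $p_i\ge\up_i\ge0$. Applying Proposition~\ref{prop:sign} to
\eqref{eq:chain} gives first $q_1,\dots,q_4\ge0$ and then $\psi_1,\psi_2\ge0$.

Statement (c) is contained in (b), because $q_3=\psi_3$ and $q_4=\psi_4$.

To prove (d), note that $\psi_3,\psi_4\ge0$ imply $\|v\|\le v_{\rm m}$ and
$\|\omega\|\le\omega_{\rm m}$. Since $[\omega]_\times$ is skew symmetric,
$RR^\top$ is constant. By \eqref{eq:averages}, $\hat w$ and $\delta$ are
averages of bounded signals. Thus, they are bounded, and so is
$\nu=\hat w-\tau v$.
\end{proof}

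The proofs of (b)--(d) use neither uniqueness nor the Lipschitz condition on
$h'$, and they apply to every continuous $\zeta_{\rm d}$. Like the original
theorem, Theorem~\ref{thm:safety} does not assert that $t_{\rm m}=\infty$ or
that the spacecraft lands.

\section{Hypotheses of the Safety Theorem}\label{sec:hypotheses}

This section is not used in the proof. It explains the two differences between
the hypotheses of Theorem~\ref{thm:safety} and those of
\citet[Thm.~1]{source}. That theorem is stated for every $\tx_0\in\uC$, under
the additional hypothesis (Assumption~2 there) that
\begin{equation}\label{eq:gradient}
h_\mu(\tx)\ne0\quad\text{for all }\tx\in\operatorname{bd}\cH .
\end{equation}

\subsection{Initial Condition}

The following example shows that $\tx_0\in\uC$ alone implies neither
$\tx(t)\in\uC$ nor $\mu(t)\in\Phi$, even if \eqref{eq:gradient} holds.

\begin{example}\label{ex:counter}
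Let $m=1$, $J_{\rm B}=K_r=I_3$, $\omega_{\rm A}=0$, and $G_{\rm m}=\Delta=0$.
Let $M=I_6$ and $\cU=\Phi=[-1,1]^6$, where the $\phi_j$ are the $12$ functions
$1\pm\mu_i$. Let $\theta_{\rm gs}=\theta_{\rm b}=\pi/2$,
$r_{\rm c}=r_{\rm f}=\hat e_{\rm s}=e_3$, and $\varphi(s)=s/(1+s)$. Let
$\alpha$, $\beta_i$, and $\chi_i$ be the identity, and let every $k_j=1$. The
reference rests at the landing pose $r_{\rm r}=r_{\rm f}$, $R_{\rm r}=I_3$ with
zero control. This reference satisfies all constraints, \eqref{eq:plant} is
forward complete, and $h$ is smooth on $\cD$. Consider the initial state
\[
r_0=r_{\rm c}+(-2,1,0),\quad v_0=\omega_0=\nu_0=0,\quad R_0=I_3,\quad
\mu_0=(1,1,0,0,0,0),\quad\delta_0=1 .
\]
There, $\xi=1$, $\psi_1=\psi_2=q_1=q_2=0$, and $\psi_3,\psi_4>0$. At $x_0$, as
functions of $\mu$,
\[
p_1=F_3,\qquad p_2=F_3+(T\times e_3)^\top(r_0-r_{\rm c}),\qquad
p_3=\psi_3,\qquad p_4=\psi_4 .
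\]
Thus, $\tx_0\in\uC$. Since $\up_i-p_i$ does not depend on $\mu$, at $x_0$ the
forces $F_1$ and $F_2$ enter $h$ only through the $\phi_j$. Hence, at $\tx_0$,
\[
\frac{\partial h}{\partial F_1}=\frac{\partial h}{\partial F_2}=-c_0,
\qquad c_0\triangleq(1-e^{-2\rho})\,e^{\rho h(\tx_0)}>0,
\]
and in particular $(0,\tx_0)\in\cO$. At $t=0$, we have
$\mu_{\rm d}-\mu_0=(1,-2,0,0,0,0)$, and $\dot\mu_{\rm d}$ does not depend on
$\sigma$. Therefore, $\ub_{\rm d}=c_0\sigma+O(1)$ as $\sigma\to\infty$. For
large $\sigma$, it follows that $\lambda=0$ and $\dot F_1=\sigma+O(1)>0$ at
$t=0$. Since $F_1(0)=1$, we obtain $\mu(t)\notin\Phi$ and $\tx(t)\notin\uC$ for
all small $t>0$.

This argument holds for every $\rho>0$. If $\rho<\log2$, then
$e^{-\rho(1-F_1)}+e^{-\rho(1+F_1)}\ge2e^{-\rho}>1$, so $\cH$ is empty and
\eqref{eq:gradient} is satisfied.
\end{example}

The original proof derives boundedness from constraint satisfaction, so it
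needs $h(\tx_0)\ge0$ for that conclusion too. We make no claim about
boundedness if $h(\tx_0)<0$.

\subsection{Control Gradient on the Boundary}

Example~\ref{ex:counter} meets \eqref{eq:gradient} by making $\cH$ empty. The
next result shows that, because $\Phi$ is bounded, there is no other way to
meet it.

\begin{proposition}\label{prop:gradient}
If $\cH$ is nonempty, then $h_\mu$ vanishes at some point of
$\operatorname{bd}\cH$.
\end{proposition}

\begin{proof}
Fix the components $x$, $\nu$, and $\delta$ of a point of $\cH$. The vector
$n\triangleq(q_1'D)^\top=(\partial\psi_1/\partial r)^\top$ is nonzero, because
$\|n\|\ge1-\cos\theta_{\rm gs}>0$. Replacing $\nu$ by $\nu-sn$ lowers $\up_1$
by $s\|n\|^2$. Since $h\ge0$ implies $\mu\in\Phi$ and $\up_1\ge0$, the set
\[
\{(s,\mu):s\ge0,\ h(x,\mu,\nu-sn,\delta)\ge0\}
\]
is nonempty and compact. Choose a point of it with the largest $s$. The
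corresponding state lies in $\operatorname{bd}\cH$. If $h_\mu\ne0$ there, then
a small change in $\mu$ makes $h$ positive, after which $s$ can be increased.
This contradicts the choice of $s$.
\end{proof}

Consequently, no state satisfies $h(\tx_0)\ge0$ under \eqref{eq:gradient},
which is why Theorem~\ref{thm:safety} is proved without \eqref{eq:gradient}.
The last example confirms that its hypotheses can be met.

\begin{example}
In Example~\ref{ex:counter}, change the initial data to $r_0=r_{\rm c}+e_3$,
$\mu_0=0$, and $\delta_0=0$. Then $\xi=0$, all $\psi_i$, $q_i$, $p_i$, and
$\phi_j$ are positive, and $\up_i=p_i-\sqrt\varepsilon$. For small
$\varepsilon$ and large $\rho$, it follows that $h(\tx_0)>0$. Thus,
$\tx_0\in\uC\cap\cH$ and $(0,\tx_0)\in\cO$, and Theorem~\ref{thm:safety}
applies.
\end{example}

\section{Conclusions}

Along a trajectory, the estimator signals and barrier functions of
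\citet{source} obey first-order linear equations, whose solution formula has a
positive kernel. For the estimator this kernel defines an average, which gives
the error bound, boundedness, and the Lipschitz estimate needed for uniqueness.
For the barrier functions it preserves signs. Under the hypotheses of
Theorem~\ref{thm:safety}, these two facts keep every solution that starts in
$\uC\cap\cH$ within the state and actuator constraints for as long as it
exists. Conditions that keep the solution away from the points of
Proposition~\ref{prop:gradient}, where the control is undefined, are not
addressed here.

\end{document}
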